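# One second-moment bound for cross-fitted panel estimates and their standard errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shorter proof of the limit theorem for learned task predictions in *Target-preserving diagnostics* (Theorem B.1), with its assumptions unchanged. Households are observed independently with known probabilities bounded away from zero and one. Outcomes and predictions are bounded, the numbers of folds and draws are fixed, and outside-fold fits approach deterministic references whose scaled covariance converges. The scaled estimation error is linear in the residuals, and the scaled standard error is a seminorm of them. One second-moment bound therefore removes the fitting error from both, without a conditioning argument. Under the same assumptions, the method also gives the split-variance limit and convergence of the scaled mean squared error.

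## 1 Introduction

A Wald interval for a panel mean needs two limits: the estimate must be approximately normal, and the reported variance must be consistent. Both are classical when predictions are fixed before any household is masked. Learned predictions introduce dependence, because a mask in one fold affects the predictions in the others. Theorem B.1 of *Target-preserving diagnostics* (hereafter TPD) shows that the limits survive for bounded, stable fits that exclude their evaluation fold, under independent masking and a fixed number of folds. This note simplifies the proof.

The argument applies the standard-error formula to the fitting error itself. By the triangle inequality, the resulting number bounds the change in the standard error caused by fitting. Its mean square, multiplied by the number of folds, also bounds the mean square of the change in the estimate. Only this one quantity has to be shown to vanish.

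The individual tools are known. The estimator has the model-assisted form surveyed by Breidt and Opsomer (2017). Comparing a cross-fitted statistic with a fixed reference, one fold at a time, is the method of Chernozhukov et al. (2018), and Lu et al. (2025) develop cross-fitting for design-based inference. The closest short argument known to us is that of Dagdoug and Haziza (2026, Section 3.3), for scalar, nonsimulated predictions under Poisson sampling. They control the point estimate through conditional fold variances and state variance consistency there without proof. An et al. (2026) establish both limits for a broader class of designs; we have not compared our argument with their appendix proofs. The triangle inequality for an empirical norm is also a familiar step in variance calculations. The contribution here is the arrangement in which a single bound serves both limits.

TPD's proof is already short, and we keep its comparison with a reference. The saving lies in the passage from fitted to reference predictions. No lemma of TPD is used, and the only external results are textbook ones. Section 2 sets out the estimator and assumptions, and Section 3 proves the theorem. Section 4 treats split variance, mean squared error (MSE) and exact integration. Section 5 concludes, and Appendix A examines the number of folds.

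## 2 Panel, estimator and learner conditions

### 2.1 Target and observation law

For each $H$, fix outcomes $q_1,\dots,q_H\in\mathbb R^2$ and a partition of the households into folds $F_1,\dots,F_K$. The number $K$ does not depend on $H$. The target is $\theta_F=H^{-1}\sum_h q_h$. The masks $R_h$ are independent Bernoulli$(p_h)$ variables, with $\varepsilon\le p_h\le1-\varepsilon$ for a constant $\varepsilon>0$. Put

$$
\xi_h=R_h/p_h-1,\qquad w_h=(1-p_h)/p_h ,
$$

so that $E\xi_h=0$ and $E\xi_h^2=w_h\le1/\varepsilon$. For predictions $m=(m_h)$, the estimate and its raw variance are

$$
T_R(m)=\frac1H\sum_h\Big\{m_h+\frac{R_h}{p_h}(q_h-m_h)\Big\}
=\theta_F+\frac1H\sum_h\xi_h(q_h-m_h), \tag{2.1}
$$

$$
\hat V_R(m)=\frac1{H^2}\sum_h w_h\frac{R_h}{p_h}(q_h-m_h)(q_h-m_h)^\top. \tag{2.2}
$$

### 2.2 Fitted and reference predictions

Let $W$ denote any training randomization, and let $U_{hl}$ be independent Uniform$(0,1)$ variables. The masks, $W$ and the uniforms are mutually independent.

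For $h\in F_k$, the fitted map $\hat f_h(u)\in\mathbb R^2$ is a measurable function of $u$, $W$ and the masks outside $F_k$. Since the panel is deterministic, this allows the fit to use all covariates and all observed outcomes outside $F_k$. The reference maps $f_h^0$ are deterministic and may depend on $H$. For a fixed number $M\ge1$ of draws, set

$$
m_h^*=\frac1M\sum_{l=1}^M\hat f_h(U_{hl}),\qquad
m_h^0=\frac1M\sum_{l=1}^M f_h^0(U_{hl}).
$$

The symbol $E_U$ integrates over the argument of a map, with the map held fixed. Write $c_h^0=E_Uf_h^0(U)$ and $C_h^0=\operatorname{Cov}_Uf_h^0(U)$. The remaining assumptions of TPD are as follows.

1. **Boundedness.** The $q_h$, $\hat f_h$ and $f_h^0$ are bounded by one constant for all $h$ and $H$.
2. **Stability.** $\mathcal E_H:=H^{-1}\sum_hE_U\|\hat f_h(U)-f_h^0(U)\|^2\to_P0$.
3. **Reference covariance.** $\Omega_H:=H^{-1}\sum_hw_h\{(q_h-c_h^0)(q_h-c_h^0)^\top+C_h^0/M\}\to\Omega$.

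The limit $\Omega$ may be singular.

## 3 The limit for learned predictions

### 3.1 Statement and proof

We use the bounded case of the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). If $X_{H1},\dots,X_{HH}$ are independent, centered and uniformly bounded, and $H^{-1}\sum_hEX_{Hh}^2\to\sigma^2\ge0$, then $H^{-1/2}\sum_hX_{Hh}\Rightarrow N(0,\sigma^2)$.

**Theorem 3.1** (TPD, Theorem B.1). *Under the assumptions of Section 2,*

$$
\sqrt H\{T_R(m^*)-\theta_F\}\Rightarrow N_2(0,\Omega),\qquad
H\hat V_R(m^*)\to_P\Omega. \tag{3.1}
$$

*If $t\in\mathbb R^2$ is fixed and $t^\top\Omega t>0$, then $t^\top\{T_R(m^*)-\theta_F\}\big/\{t^\top\hat V_R(m^*)t\}^{1/2}\Rightarrow N(0,1)$.*

*Proof.* Fix $t\in\mathbb R^2$ and put $\sigma=(t^\top\Omega t)^{1/2}$. On $\mathbb R^H$, define a linear form and a weighted Euclidean seminorm by

$$
Z(x)=\frac1{\sqrt H}\sum_h\xi_hx_h,\qquad
S(x)=\Big(\frac1H\sum_hw_h\frac{R_h}{p_h}x_h^2\Big)^{1/2}.
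$$

Let $r_h=t^\top(q_h-m_h^*)$, $r_h^0=t^\top(q_h-m_h^0)$ and $d=r-r^0$. By (2.1) and (2.2), the scaled error and scaled standard error in direction $t$ are $Z(r)$ and $S(r)$. Linearity and the triangle inequality give

$$
|Z(r)-Z(r^0)|=|Z(d)|,\qquad |S(r)-S(r^0)|\le S(d). \tag{3.2}
$$

The masks of a fold are independent of one another and of that fold's $d_h$. The terms $\xi_hd_h$ within a fold are therefore orthogonal, with second moments $w_hEd_h^2$. Applying $(\sum_ka_k)^2\le K\sum_ka_k^2$ to the $K$ fold sums gives the first step of

$$
\boxed{\ \frac1K\,EZ(d)^2\ \le\ \frac1H\sum_hw_hEd_h^2\ =\ ES(d)^2\ \le\ \frac{\|t\|^2}{\varepsilon}\,E\mathcal E_H\ \longrightarrow\ 0.\ } \tag{3.3}
$$

The equality uses the same independence and $E(R_h/p_h)=1$. The next step is Jensen's inequality for $d_h=M^{-1}\sum_lt^\top(f_h^0-\hat f_h)(U_{hl})$, whose uniforms are independent of the fit. The limit holds because $\mathcal E_H$ is bounded and tends to zero in probability. Thus both differences in (3.2) vanish in mean square.

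The pairs $(R_h,r_h^0)$ are independent across households and uniformly bounded, and $R_h$ is independent of $r_h^0$. Hence $EZ(r^0)=0$ and

$$
EZ(r^0)^2=ES(r^0)^2=\frac1H\sum_hw_hE(r_h^0)^2=t^\top\Omega_Ht\to\sigma^2. \tag{3.4}
$$

Lindeberg–Feller gives $Z(r^0)\Rightarrow N(0,\sigma^2)$, and Chebyshev's inequality gives $S(r^0)^2\to_P\sigma^2$. Consequently $Z(r)\Rightarrow N(0,\sigma^2)$ and $S(r)\to_P\sigma$.

Since $t$ is arbitrary, (3.1) follows from the Cramér–Wold device and polarization. When $\sigma>0$, Slutsky's theorem gives $Z(r)/S(r)\Rightarrow N(0,1)$. ∎

### 3.2 Comparison with the earlier arguments

Table 1 identifies the steps that have been removed. Two observations account for the saving. Boundedness turns the stability assumption into convergence in mean, so no conditional probability bound is needed. Passing from the variance to the standard error makes the variance replacement a consequence of the bound already required for the estimate.

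**Table 1: Steps in the two proofs.**

| Step | TPD, Appendix B | Present proof |
|---|---|---|
| Use of stability | Jensen, then a truncated conditional Markov inequality | Last two steps of (3.3) |
| Replacement in the estimate | Fold σ-fields, conditional moments and a truncated conditional Chebyshev inequality | First step of (3.3) |
| Replacement in the raw variance | A separate matrix bound, using outer products, Cauchy–Schwarz and bounded residuals | Triangle inequality, with no further bound |
| Replacement in the split variance | Separate limits for fitted means and fitted covariance matrices | Triangle inequality (Section 4.1) |
| Reference limits | Lindeberg and Chebyshev | The same |

The first inequality in (3.3) is an unconditional version of the fold bound in Dagdoug and Haziza (2026). The equality after it identifies that bound with $ES(d)^2$. Their argument for the estimate then yields variance consistency as well.

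## 4 Split variance, risk and exact integration

The results in this section are not needed for Theorem 3.1. They recover the statements that accompany it in TPD and add a limit for MSE.

### 4.1 The split variance

Let $\hat c_h=E_U\hat f_h(U)$ and $\hat C_h=\operatorname{Cov}_U\hat f_h(U)$. TPD's second variance rule is

$$
\hat V_{\rm split}=\hat V_R(\hat c)+\frac1{H^2M}\sum_h\xi_h^2\hat C_h .
$$

**Proposition 4.1** (TPD, equation (B.14)). *Under the assumptions of Section 2, $H\hat V_{\rm split}\to_P\Omega$, and hence $H\{\hat V_{\rm split}-\hat V_R(m^*)\}\to_P0$.*

*Proof.* For a family $g=(g_h)$ of bounded real functions on $(0,1)$, put

$$
\tilde S(g)^2=\frac1H\sum_h\Big\{w_h\frac{R_h}{p_h}(E_Ug_h)^2+\frac{\xi_h^2}{M}\operatorname{Var}_Ug_h\Big\}.
$$

This is a nonnegative quadratic form, so $\tilde S$ is a seminorm. Take $g_h=t^\top(q_h-\hat f_h)$ and $g_h^0=t^\top(q_h-f_h^0)$. Then $\tilde S(g)^2=Ht^\top\hat V_{\rm split}t$. Both coefficients in braces are at most $\varepsilon^{-2}$, which gives

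$$
|\tilde S(g)-\tilde S(g^0)|^2\le\tilde S(g-g^0)^2\le\varepsilon^{-2}\|t\|^2\mathcal E_H\to_P0 .
$$

The reference value $\tilde S(g^0)^2$ is an average of independent, uniformly bounded variables and has expectation $t^\top\Omega_Ht$. Chebyshev's inequality and polarization complete the proof. ∎

### 4.2 Mean squared error

TPD leaves convergence of scaled MSE subject to a further uniform-integrability requirement. For the estimator (2.1) itself, the mean-square bound (3.3) makes an extra assumption unnecessary.

**Proposition 4.2** (Scaled risk). *Under the assumptions of Section 2, for every $H$ and $t$,*

$$
\Big|\big(H\,E[t^\top\{T_R(m^*)-\theta_F\}]^2\big)^{1/2}-(t^\top\Omega_Ht)^{1/2}\Big|
\le\|t\|\Big(\frac{K\,E\mathcal E_H}{\varepsilon}\Big)^{1/2}.
$$

*In particular, $H\operatorname{Cov}\{T_R(m^*)\}\to\Omega$.*

*Proof.* By (3.4), the left side is $\big|\,\|Z(r)\|_{L^2}-\|Z(r^0)\|_{L^2}\big|$. This is at most $\|Z(d)\|_{L^2}$, and (3.3) gives the bound. Each $\xi_h$ is centered and independent of $m_h^*$, so the estimator is unbiased and its MSE matrix is its covariance. ∎

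### 4.3 Exact integration and numerical returns

Exact integration and direct task regression correspond to maps that are constant in $u$. Theorem 3.1 applies with $\hat f_h\equiv\hat c_h$, $f_h^0\equiv c_h^0$ and $C_h^0=0$. Stability then reads $H^{-1}\sum_h\|\hat c_h-c_h^0\|^2\to_P0$, and the covariance condition is imposed without the generation term.

An implementation may fail or incur numerical error. Suppose that, outside an event of vanishing probability, its estimate and variance differ by $o_P(H^{-1/2})$ and $o_P(H^{-1})$ from those of an estimator satisfying Section 2. Slutsky's theorem transfers (3.1) to the implementation. Proposition 4.2 need not transfer, because errors on a rare event can dominate MSE.

## 5 Conclusion

Under the assumptions of TPD, both the normal limit and variance consistency reduce to the fixed-reference case through (3.3). The reason is that the standard error of the fitting error controls the effect of fitting on both statistics. The split rule is another seminorm and is handled by the same triangle inequality. Working in mean square also gives the limit of scaled MSE for the estimator (2.1).

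The scope remains that of the original theorem. Observation probabilities are known, masks are independent, tasks are bounded and each fit excludes its evaluation fold. Stability is an assumption, and this note does not verify it for a particular learner.

## A The number of folds

The proof of Theorem 3.1 uses $K$ only in (3.3). It therefore also applies when $K$ grows with $H$, provided that $K\,E\mathcal E_H\to0$ and the other assumptions hold. A standard product-of-signs construction shows that boundedness of $K\,E\mathcal E_H$ would not suffice.

Consider one task, with the second coordinate set to zero. Take $K=H\ge2$ singleton folds, $p_h=1/2$, $q_h=1$ and

$$
f_h^0=0,\qquad \hat f_h=-H^{-1/2}\prod_{j\ne h}\xi_j .
$$

The $\xi_j$ are independent uniform signs, and each fit excludes its own fold. Here $\mathcal E_H=1/H$ and the reference variance is one.

With $\chi=\prod_j\xi_j$, we have $Z(d)=\chi$ and $ES(d)^2=1/H$. The first inequality in (3.3) is thus an equality. By (3.2), $S(r)\to_P1$. However, $Z(r)=H^{-1/2}\sum_h\xi_h+\chi$, and the identity $e^{is\chi}=\cos s+i\chi\sin s$ gives

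$$
Ee^{isZ(r)}=\cos s\,\{\cos(s/\sqrt H)\}^H+i\sin s\,\{i\sin(s/\sqrt H)\}^H\longrightarrow e^{-s^2/2}\cos s .
$$

This characteristic function has a zero, so the limit is not normal.

## References

An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. *Statistical Science* 32, 190–205.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, C1–C68.

Dagdoug, M. and Haziza, D. (2026). Machine learning methods for finite population parameter estimation in survey sampling. arXiv:2604.01160.

Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv:2508.15664.

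TPD. Manuscript with running title *Target-preserving diagnostics*. Section 3.4 and Appendix B.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
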